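# The Solutions That Approximating Curves Can Select

Claude

*Autonomous unpublished manuscript*

**Key words:** Approximating curve, monotone operator, nonexpansive operator, selection rule, Tikhonov regularization, variational inequality.

**Abstract**

The standard approximating curves converge to the solution of a strictly monotone variational inequality over the original solution set. We ask how much of this behavior is forced. In a Hilbert space, consider any family of additive perturbations whose curve is uniquely defined and converges strongly to a solution for every solvable convex minimization problem. We show that the same then holds, for small parameters, for every solvable maximal monotone inclusion. Moreover, the limit depends only on the solution set, through a rule that obeys three conditions. In finite dimension, these conditions characterize the rules that occur. In the plane, some of these rules come from no monotone variational inequality, and some uniquely solvable variational inequalities are selected by no such family.

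## 1 Introduction

When a problem has many solutions, a vanishing perturbation can both restore uniqueness and single out one solution in the limit. Here are two instances in a Hilbert space $\mathcal H$.

- Let $A$ be maximal monotone with $C=A^{-1}0\neq\varnothing$. Let $B$ be maximal monotone, everywhere defined, bounded on bounded sets, and uniformly monotone in the sense of [6, Definition 3.6]. By [6, Theorem 3.10], which extends [5], the curve defined by $0\in Ax_\varepsilon+\varepsilon Bx_\varepsilon$ converges strongly to the solution of
$$0\in N_Cx_0+Bx_0. \tag{1.1}$$

- Let $T$ be nonexpansive with $C=\operatorname{Fix}T\neq\varnothing$, and let $Q$ be a strict contraction. The curve defined by $y_\varepsilon=\varepsilon Qy_\varepsilon+(1-\varepsilon)Ty_\varepsilon$ converges strongly to the solution of (1.1) with $B=\operatorname{Id}-Q$ [4, 12].

Combettes and Hirstoaga [6] construct several further curves, and each of them ends at the solution of a problem of the form (1.1). This suggests a converse question. Suppose that
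$$0\in Ax_\varepsilon+B_\varepsilon x_\varepsilon, \tag{1.2}$$
where nothing is assumed about the operators $B_\varepsilon$ except that the curve is uniquely defined and converges to a zero of $A$ whenever there is one. Must the limit depend only on $A^{-1}0$? Must it solve a monotone variational inequality? Which solutions can be selected in this way?

Section 2 answers the first question affirmatively in every Hilbert space, even when convergence is assumed only for subdifferentials. Section 3 answers the third question in finite dimension, both for general perturbations and for convex penalties. Section 4 answers the second question negatively.

Selection theorems such as those of [2, 6, 12] start from perturbations with a prescribed structure and identify the limit. The axiomatic theories of selection in inverse problems [8] and in bargaining [13, 14] postulate a consistent rule that depends only on the feasible set. Here these properties are deduced from convergence alone. Our converse borrows tools from revealed preference theory (see Remark 3.4).

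Throughout, $\mathcal H$ is a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$, and $\mathcal C$ is the class of its nonempty closed convex subsets. The normal cone operator and the indicator function of $C\in\mathcal C$ are $N_C$ and $\iota_C$. The closed ball with center $c$ and radius $\eta$ is $\mathbb B(c;\eta)$. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

We use Minty's theorem and the following facts [3]. A monotone operator is locally bounded on the interior of its domain. A maximal monotone operator has a sequentially strongly-weakly closed graph, and it is surjective if its domain is bounded. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.

## 2 Convergent schemes in Hilbert spaces

A *scheme* is any family $(B_\varepsilon)_{\varepsilon\in]0,1[}$ of operators from $\mathcal H$ to $2^{\mathcal H}$. A *rule* is a map $\sigma\colon\mathcal C\to\mathcal H$ such that $\sigma(C)\in C$ for every $C$. For segments, we write $\sigma[x,y]$ instead of $\sigma([x,y])$.

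**Definition 2.1** A scheme is *convergent* if the following holds for every proper lower semicontinuous convex function $f$ that has a minimizer. With $A=\partial f$, (1.2) has exactly one solution $x_\varepsilon$ for each $\varepsilon$, and $x_\varepsilon$ converges strongly to a minimizer of $f$ as $\varepsilon\to0$.

In this case, $\sigma_\varepsilon(C)$ denotes the solution for $A=N_C$, and the *rule of the scheme* is $\sigma\colon C\mapsto\lim_{\varepsilon\to0}\sigma_\varepsilon(C)$. A rule is *attainable* if it is the rule of a convergent scheme.

**Definition 2.2** A *cycle* of $F\colon\mathcal H\to\mathcal H$ is a finite family $c_1,\dots,c_m,c_{m+1}=c_1$ such that $\langle c_{i+1}-c_i\mid Fc_i\rangle>0$ for every $i$. We say that $F$ satisfies the *cycle inequality* if, for each of its cycles,
$$\prod_{i=1}^m\langle c_{i+1}-c_i\mid Fc_i\rangle\le\prod_{i=1}^m\langle c_{i+1}-c_i\mid Fc_{i+1}\rangle. \tag{2.1}$$

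This property holds for monotone maps, and it is unaffected when $F$ is multiplied by a strictly positive function. A map $\operatorname{Id}-a$ has no cycle, since $\|c_i-a\|$ would increase strictly along it.

We consider the following conditions on a rule $\sigma$.

**(S1)** If $C,D\in\mathcal C$, $x=\sigma(C)$, and $x\in D\subset x+\mathbb R_+(C-x)$, then $\sigma(D)=x$.

**(S2)** Let $C$ and $(C_n)$ be in $\mathcal C$, with $C\subset C_n$ and $\bigcup_nC_n$ bounded. If the weak cluster points of every sequence in $\prod_nC_n$ lie in $C$, then $\sigma(C_n)\to\sigma(C)$.

**(S3)** For every $\eta>0$, the map $R_\eta\colon c\mapsto c-\sigma(\mathbb B(c;\eta))$ satisfies the cycle inequality.

We first show that convergence imposes some structure on a scheme.

**Lemma 2.3** *Let $(B_\varepsilon)$ be a convergent scheme. Then:*

(i) *Each $B_\varepsilon$ is strictly monotone and maximal monotone, with domain $\mathcal H$.*

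(ii) *Let $\varepsilon_n\to0$ and $u_n\in B_{\varepsilon_n}y_n$, where $(y_n)$ is bounded. Suppose that, for some $q\in\mathcal H$, $\langle q-y_n\mid u_n\rangle\ge0$ for all $n$. Then $\langle z-y_n\mid u_n\rangle\to0$ for every $z\in\mathcal H$.*

*Proof.* (i): Suppose that $u\in B_\varepsilon x$, $v\in B_\varepsilon y$, $x\neq y$, and $\langle y-x\mid v\rangle\le\alpha:=\langle y-x\mid u\rangle$. Set
$$f\colon z\mapsto\max\big\{\alpha-\langle z-x\mid u\rangle,\ -\langle z-y\mid v\rangle,\ \min\{\alpha,0\}\big\}.$$
Then $f(x)=\alpha$ and $f(y)=0$. Hence $f$ has a minimizer, $-u\in\partial f(x)$, and $-v\in\partial f(y)$. This contradicts uniqueness, so $B_\varepsilon$ is strictly monotone. The functions $\iota_{\{z\}}$ show that $\operatorname{dom}B_\varepsilon=\mathcal H$. The functions $\|\cdot-z\|^2/2$ and Minty's theorem give maximality.

(ii): Fix $z\in\mathcal H$ and $w_n\in B_{\varepsilon_n}z$. Let $d$ be a unit vector. The curve of $\iota_{z+\mathbb Rd}+\|\cdot-z-d\|^2/2$ has the form $z+t_\varepsilon d$ with $t_\varepsilon\to1$, and some $b_\varepsilon\in B_\varepsilon(z+t_\varepsilon d)$ satisfies $\langle d\mid b_\varepsilon\rangle=1-t_\varepsilon$. By monotonicity, $\langle d\mid w_n\rangle\le1-t_{\varepsilon_n}$ for large $n$. Since $d$ is arbitrary, $w_n\rightharpoonup0$, and $(w_n)$ is bounded. Now
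$$\langle z-q\mid u_n\rangle\le\langle z-y_n\mid u_n\rangle\le\langle z-y_n\mid w_n\rangle.$$
Since $z$ is arbitrary, $(u_n)$ is bounded by the Banach–Steinhaus theorem.

Next, the curve of $\|\cdot-z\|^2/2$ provides points $z_n\to z$ with $z-z_n\in B_{\varepsilon_n}z_n$. Thus $\langle z_n-y_n\mid u_n\rangle\le\langle z_n-y_n\mid z-z_n\rangle\to0$, whence $\varlimsup\langle z-y_n\mid u_n\rangle\le0$. The same holds with $2q-z$ in place of $z$. The two sequences have sum $2\langle q-y_n\mid u_n\rangle\ge0$, so both tend to $0$. □

Given a scheme, call a sequence $(y_n)$ *adapted* to $C\in\mathcal C$ if it is bounded, its weak cluster points lie in $C$, and there exist $\varepsilon_n\to0$ and $u_n\in B_{\varepsilon_n}y_n$ such that
$$(\forall n)(\forall c\in C)\quad\langle c-y_n\mid u_n\rangle\ge0. \tag{2.2}$$
The terms of such a sequence may come from unrelated problems. The next lemma uses a gliding hump argument to place infinitely many of them, slightly perturbed, on a single curve.

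**Lemma 2.4** *For a convergent scheme with rule $\sigma$, every sequence adapted to $C\in\mathcal C$ converges strongly to $\sigma(C)$.*

*Proof.* Set $o=\sigma(\mathcal H)$. We first prove the following claim.

*If $(y_n)$ is adapted to a compact set $S\in\mathcal C$ and $\varliminf\|y_n-o\|>0$, then it has a strongly convergent subsequence whose indices are alternately even and odd.*

We begin by making (2.2) strict. Fix $n$ and set $K=\operatorname{conv}(S\cup\{y_n\})$, so that $y_n=\sigma_{\varepsilon_n}(K)$. For $\eta>0$, let $y^\eta=\sigma_{\varepsilon_n}(K+\mathbb B(0;\eta))$. There exists $u^\eta\in B_{\varepsilon_n}y^\eta$ such that
$$(\forall c\in K)\quad\langle c-y^\eta\mid u^\eta\rangle\ge\eta\|u^\eta\|. \tag{2.3}$$
The set $K$ is compact and $B_{\varepsilon_n}$ is locally bounded. Hence, along some sequence $\eta\to0$, we have $y^\eta\to\bar y\in K$ and $u^\eta\rightharpoonup\bar u\in B_{\varepsilon_n}\bar y$. By (2.3), $\bar y=\sigma_{\varepsilon_n}(K)=y_n$.

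We may therefore replace $(y_n,u_n)$ by a pair $(y^\eta,u^\eta)$ with $\|y^\eta-y_n\|\le2^{-n}$. For large $n$, the new $u_n$ is nonzero, because the only zero of $B_{\varepsilon_n}$ is $\sigma_{\varepsilon_n}(\mathcal H)$, which tends to $o$. Thus, for large $n$,
$$\kappa_n:=\min_{c\in S}\langle c-y_n\mid u_n\rangle>0.$$

Choose $\alpha_n\in\left]0,\kappa_n\right[$ with $\alpha_n\to0$, and set $\ell_n\colon x\mapsto\alpha_n-\langle x-y_n\mid u_n\rangle$. For fixed $n$,
$$\varlimsup_{k\to+\infty}\ell_n(y_k)\le\alpha_n-\kappa_n<0\quad\text{and}\quad\lim_{k\to+\infty}\ell_k(y_n)=0<\alpha_n.$$
The first relation holds because the weak cluster points lie in $S$, and the second follows from Lemma 2.3(ii). By induction, we obtain an infinite set $I$ of indices of alternating parity such that $\ell_n(y_k)\le\alpha_k$ for all $n,k\in I$.

The function $f=\max\{0,\sup_{n\in I}\ell_n\}$ is lower semicontinuous and convex, and it attains its minimum $0$ on $S$. For $k\in I$, we have $f(y_k)=\ell_k(y_k)$, so $-u_k\in\partial f(y_k)$. Thus $(y_k)_{k\in I}$ lies on the curve of $f$ and converges strongly. This proves the claim.

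Now let $(y_n)$ be adapted to $C$. A subsequence converging weakly to $p$ is adapted to $\{p\}$. Either it has $o$ as a strong cluster point, or the claim applies to it. Hence $(y_n)$ is relatively compact.

Suppose that it has two strong cluster points $p\neq q$. We may assume that $p\neq o$, $y_{2n}\to p$, and $y_{2n+1}\to q$. Take $m\in\left]p,q\right[\smallsetminus\{o\}$ and set
$$P=\{x\mid\langle x-m\mid q-p\rangle\le0\},\quad K_n=\operatorname{conv}\{p,q,y_n\},\quad y_n'=\sigma_{\varepsilon_n}(K_n\cap P).$$
For large even $n$, $y'_n=y_n$. For large odd $n$, $y_n'$ lies on the boundary of $P$, since otherwise it would equal $\sigma_{\varepsilon_n}(K_n)=y_n\notin P$. The distance from $y'_n$ to $[p,q]$ tends to $0$, so $y'_{2n}\to p$ and $y'_{2n+1}\to m$. As $(y_n')$ is adapted to $[p,m]$, this contradicts the claim.

Thus every sequence adapted to $C$ converges strongly. Interlacing $(y_n)$ with $(\sigma_{\varepsilon_n}(C))$ gives another such sequence, so the limit is $\sigma(C)$. □

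The next lemma will also serve in Section 3.

**Lemma 2.5** *Let $\sigma$ be a rule satisfying (S1). Let $(B_\varepsilon)$ be a scheme which has properties (i) and (ii) of Lemma 2.3, and for which every sequence adapted to a bounded set $K\in\mathcal C$ converges strongly to $\sigma(K)$. Let $A$ be maximal monotone with $C=A^{-1}0\neq\varnothing$. Then (1.2) has a unique solution for all small $\varepsilon$, and $x_\varepsilon\to\sigma(C)$.*

*Proof.* Set $q=\sigma(C)$, $\Omega=\mathbb B(q;1)$, and $K=C\cap\Omega$. By (S1), $\sigma(K)=q$. The operator $A'=A+N_\Omega$ is maximal monotone, and its zero set is $K$. Indeed, if $v\in N_\Omega x$ and $-v\in Ax$, then $\|v\|=\langle x-q\mid v\rangle\le0$.

Since $A'+B_\varepsilon$ is maximal monotone with bounded domain, there exist $y_\varepsilon\in\Omega$ and $u_\varepsilon\in B_\varepsilon y_\varepsilon$ with $-u_\varepsilon\in A'y_\varepsilon$. Therefore
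$$(\forall(z,v)\in\operatorname{gr}A')\quad\langle z-y_\varepsilon\mid v+u_\varepsilon\rangle\ge0.$$
Let $\varepsilon_n\to0$. Taking $v=0$ gives (2.2) for $K$. By property (ii), every weak cluster point $y$ of $(y_{\varepsilon_n})$ satisfies $\langle z-y\mid v\rangle\ge0$ on $\operatorname{gr}A'$, and so $y\in K$ by maximality. Hence $(y_{\varepsilon_n})$ is adapted to $K$, and $y_\varepsilon\to q$.

For small $\varepsilon$, $y_\varepsilon$ is interior to $\Omega$ and thus solves (1.2). Uniqueness follows from strict monotonicity. □

**Theorem 2.6** *Let $(B_\varepsilon)$ be a convergent scheme with rule $\sigma$. Then:*

(i) *$\sigma$ satisfies (S1), (S2), and (S3).*

(ii) *If every $B_\varepsilon$ is the subdifferential of a convex function, then no $R_\eta$ has a cycle.*

(iii) *For every maximal monotone operator $A$ with $A^{-1}0\neq\varnothing$, (1.2) has a unique solution for all small $\varepsilon$, and $x_\varepsilon\to\sigma(A^{-1}0)$ as $\varepsilon\to0$.*

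*Proof.* (i): Let $\varepsilon_n\to0$. If $q\in C\in\mathcal C$, then $(\sigma_{\varepsilon_n}(C))$ is adapted to $[\sigma(C),q]$. Lemma 2.4 gives
$$\sigma[\sigma(C),q]=\sigma(C). \tag{2.4}$$
In the setting of (S1), suppose that $q=\sigma(D)\neq x$, and take $q'\in C\cap\left]x,q\right]$. By (2.4), $\sigma_\varepsilon[x,q']\to x$. For small $\varepsilon$, this point differs from $q'$ and hence equals $\sigma_\varepsilon[x,q]$. Thus $\sigma[x,q]=x$, whereas (2.4) applied to $D$ gives $\sigma[x,q]=q$. This contradiction proves (S1).

In the setting of (S2), choose $\varepsilon_n\to0$ such that $\sigma_{\varepsilon_n}(C_n)-\sigma(C_n)\to0$. The sequence $(\sigma_{\varepsilon_n}(C_n))$ is adapted to $C$, and Lemma 2.4 yields (S2).

For (S3), let $(c_i)$ be a cycle of $R_\eta$. Set $x_i=\sigma_\varepsilon(\mathbb B(c_i;\eta))$ and $r_i=c_i-x_i$. Since $r_i\to R_\eta c_i$, we have $\langle c_{i+1}-c_i\mid r_i\rangle>0$ for all $i$ when $\varepsilon$ is small. There exist $\lambda_i\ge0$ such that
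$$\lambda_ir_i\in B_\varepsilon x_i\cap N_{\mathbb B(0;\eta)}r_i. \tag{2.5}$$
Adding the monotonicity inequalities of these two operators gives
$$\lambda_i\langle c_{i+1}-c_i\mid r_i\rangle\le\lambda_{i+1}\langle c_{i+1}-c_i\mid r_{i+1}\rangle. \tag{2.6}$$
If one $\lambda_i$ vanished, all would vanish by (2.6). Every $x_i$ would then equal $\sigma_\varepsilon(\mathcal H)$, and $(c_i)$ would be a cycle of $\operatorname{Id}-\sigma_\varepsilon(\mathcal H)$, which is impossible. So all $\lambda_i$ are strictly positive. We multiply the inequalities (2.6), cancel $\prod_i\lambda_i$, and let $\varepsilon\to0$ to obtain (2.1).

(ii): Both operators in (2.5) are now cyclically monotone. A cycle would give $\sum_i\lambda_i\langle c_{i+1}-c_i\mid r_i\rangle\le0$, although every term is strictly positive.

(iii): Combine (i) with Lemmas 2.3–2.5. □

**Remark 2.7**

(i) As in [6], the operator may vary with $\varepsilon$. Let $(A_\varepsilon)$ be maximal monotone with $C=\bigcap_\varepsilon A_\varepsilon^{-1}0\neq\varnothing$, and let $0\in A_\varepsilon x_\varepsilon+B_\varepsilon x_\varepsilon$ for a convergent scheme. If $(x_\varepsilon)$ is bounded and its weak sequential cluster points as $\varepsilon\to0$ lie in $C$, then $x_\varepsilon\to\sigma(C)$ by Lemma 2.4.

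(ii) No convergent scheme in $\mathbb R^2$ selects by minimizing first $|\xi_1|$ and then $|\xi_2|$. Indeed, (S2) would fail for $C=\{1\}\times[0,1]$ and $C_n=\operatorname{conv}(C\cup\{(1-1/n,1)\})$.

Theorem 2.6 also applies to any perturbed fixed point equation that relates a point to its image.

**Corollary 2.8** *Let $(\Gamma_\varepsilon)_{\varepsilon\in]0,1[}$ be subsets of $\mathcal H\times\mathcal H$. Suppose that, for every nonexpansive $T\colon\mathcal H\to\mathcal H$ with $\operatorname{Fix}T\neq\varnothing$, the relation $(y_\varepsilon,Ty_\varepsilon)\in\Gamma_\varepsilon$ defines a unique curve, which converges strongly to a fixed point of $T$. Then there is a rule $\sigma$ satisfying (S1)–(S3) such that the limit is always $\sigma(\operatorname{Fix}T)$.*

*Proof.* Define $B_\varepsilon$ by $\operatorname{gr}B_\varepsilon=\{((y+y')/2,(y'-y)/2)\mid(y,y')\in\Gamma_\varepsilon\}$. With $J_A=(\operatorname{Id}+A)^{-1}$, the map $A\mapsto T=2J_A-\operatorname{Id}$ is a bijection from maximal monotone operators onto nonexpansive operators, and $\operatorname{Fix}T=A^{-1}0$ [3]. When this set is nonempty, the unique solution of (1.2) is $J_Ay_\varepsilon$, which has the same limit as $y_\varepsilon$. Theorem 2.6 applies. □

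A second evaluation of $T$ can destroy this conclusion. The curve $y_\varepsilon=\varepsilon T0+(1-\varepsilon)Ty_\varepsilon$ converges to the projection of $T0$ onto $\operatorname{Fix}T$. The projector onto $\{1\}\times[0,1]$ maps $0$ to $(1,0)$, while Kirszbraun's theorem provides a nonexpansive retraction onto the same segment that maps $0$ to $(1,1)$.

## 3 Attainable rules in finite dimension

From now on, $\mathcal H$ is finite-dimensional. We shall use (S2) in the following form: if $K\in\mathcal C$ is compact, then
$$\operatorname{dist}(x_n,K)\to0\quad\Rightarrow\quad\sigma\big(\operatorname{conv}(K\cup\{x_n\})\big)\to\sigma(K). \tag{3.1}$$
We recover a scheme from its rule by means of the maps $R_\eta$.

**Lemma 3.1** *Let $\sigma$ satisfy (S1) and (S2), let $\eta>0$, and set $R=R_\eta$ and $\pi=\operatorname{Id}-R$. Then:*

(i) *If $K\in\mathcal C$ is compact and $\langle w-c\mid Rc\rangle>-\eta^2$ for all $w\in K$, then $\pi c=\sigma(\operatorname{conv}(K\cup\{\pi c\}))$.*

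(ii) *If $\langle c'-c\mid Rc\rangle>0$, then $\langle c'-c\mid Rc'\rangle>0$.*

(iii) *$R$ is continuous.*

*Proof.* (i): Consider the cone $\pi c+\mathbb R_+(\mathbb B(c;\eta)-\pi c)$. If $\|Rc\|<\eta$, it is $\mathcal H$. If $\|Rc\|=\eta$, it consists of $\pi c$ and the open half-space $\{w\mid\langle w-c\mid Rc\rangle>-\eta^2\}$. In both cases, (S1) applies.

(ii): Suppose that $\langle c'-c\mid Rc\rangle>0\ge\langle c'-c\mid Rc'\rangle$. Then $Rc\neq Rc'$, so $\langle Rc\mid Rc'\rangle<\eta^2$. It follows that
$$\langle\pi c'-c\mid Rc\rangle>-\eta^2\quad\text{and}\quad\langle\pi c-c'\mid Rc'\rangle>-\eta^2.$$
By (i), $\pi c=\sigma[\pi c,\pi c']=\pi c'$. Hence $Rc'-Rc=c'-c$, which contradicts the supposition.

(iii): Let $c_n\to c$ and $\pi c_n\to x$. By compactness, it suffices to show that $x=\pi c$. Otherwise, $m=(x+\pi c)/2$ is interior to $\mathbb B(c;\eta)$. We have $\sigma[x,m]=m$, because by (S1) any other value would equal $\sigma[x,\pi c]=\pi c$. By (3.1),
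$$m_n:=\sigma(\operatorname{conv}\{x,m,\pi c_n\})\to m.$$
For large $n$, $m_n\in\mathbb B(c_n;\eta)$, and (S1) gives $\pi c_n=\sigma[\pi c_n,m_n]=m_n$. Thus $x=m$, a contradiction. □

**Lemma 3.2** *Let $\sigma$ satisfy (S1)–(S3), let $\eta>0$ and $\rho>0$, set $R=R_\eta$, and let $Z\subset\mathcal H$ be finite and nonempty. There exists a maximal monotone operator $M$, with domain $\mathcal H$ and bounded range, such that*
$$(\forall z\in Z)(\forall(y,v)\in\operatorname{gr}M)\quad\langle y-z\mid Rz\rangle\ge\rho\ \Rightarrow\ \langle y-z\mid v\rangle\ge\rho. \tag{3.2}$$
*If $R$ has no cycle, $M$ can be chosen to be the subdifferential of a convex function.*

*Proof.* For $z,z'\in Z$, draw an arc from $z$ to $z'$ if $\langle z'-z\mid Rz\rangle>0$. Give it the weight $\langle z'-z\mid Rz\rangle/\langle z'-z\mid Rz'\rangle$, which lies in $]0,+\infty[$ by Lemma 3.1(ii).

Let $\lambda_z$ be the supremum of the products of weights along paths ending at $z$, the empty path having product $1$. By (S3), closed paths have product at most $1$, so $1\le\lambda_z<+\infty$. For each arc from $z$ to $z'$,
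$$\langle z'-z\mid\lambda_{z'}Rz'-\lambda_zRz\rangle\ge0.$$
This also holds if there is no arc in either direction, since then $\langle z'-z\mid Rz'\rangle\ge0\ge\langle z'-z\mid Rz\rangle$.

Thus $\{(z,\lambda_zRz)\mid z\in Z\}$ has a maximal monotone extension $M_0$. Let $\Omega$ be a closed ball containing every $\lambda_zRz$ in its interior, and set $M=(M_0^{-1}+N_\Omega)^{-1}$. This is a maximal monotone extension of the same set, with range in $\Omega$ and hence with domain $\mathcal H$. Monotonicity gives $\langle y-z\mid v\rangle\ge\lambda_z\langle y-z\mid Rz\rangle$, and (3.2) follows.

If $R$ has no cycle, enumerate $Z$ as $z_1,\dots,z_m$ so that every arc increases the index. Set $h_j=\max\{0,\langle\cdot-z_j\mid Rz_j\rangle\}$, so that $h_i(z_j)=0$ for $i\ge j$. Define
$$\mu_j=1+\rho^{-1}\sum_{i<j}\mu_ih_i(z_j),\qquad g=\sum_{j=1}^m\mu_jh_j,\qquad M=\partial g.$$
If $h_j(y)\ge\rho$ and $v\in My$, then $\langle y-z_j\mid v\rangle\ge g(y)-g(z_j)\ge\mu_j\rho-g(z_j)=\rho$. □

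**Theorem 3.3** *Let $\mathcal H$ be finite-dimensional and let $\sigma$ be a rule. Then:*

(i) *$\sigma$ is attainable if and only if it satisfies (S1), (S2), and (S3).*

(ii) *$\sigma$ is the rule of a convergent scheme $(\partial g_\varepsilon)$, with each $g_\varepsilon$ convex, if and only if it satisfies (S1) and (S2) and no $R_\eta$ has a cycle.*

*In both cases, the operators $B_\varepsilon$ can be chosen strongly monotone, so that (1.2) is uniquely solvable for every $\varepsilon$ and every maximal monotone $A$.*

*Proof.* Necessity is contained in Theorem 2.6. For sufficiency, fix an integer $k\ge1$ and set $\eta=1/k$ and $R=R_\eta$. We construct a maximal monotone and strongly monotone operator $B^k$ with domain $\mathcal H$ such that, for all $y,w\in\mathbb B(0;k)$ and $u\in B^ky$,
$$\|u\|\le1/k\qquad\text{and}\qquad\big[\,\langle w-y\mid u\rangle\ge0\ \Rightarrow\ \langle w-y\mid Ry\rangle>-\eta^2\,\big]. \tag{3.3}$$

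By Lemma 3.1(iii), there exists $t\in\left]0,1\right[$ such that $\|Rz-Ry\|\le\eta^2/(8k)$ whenever $y,z\in\mathbb B(0;k+1)$ and $\|z-y\|\le t(2k+1)$. Using a fine cubic grid, choose a finite set $Z$ such that each point of $\mathbb B(0;k)$ is a convex combination of points of $Z$ within distance $t\eta/4$ of it. Take $M$ from Lemma 3.2 with $\rho=t\eta^2/2$, and set
$$B^k=\mu(M+\delta\operatorname{Id}),\quad\text{where}\quad0<\delta<\frac{\rho}{k(2k+1)}.$$
Here $\mu>0$ is chosen small enough for the first part of (3.3) to hold. In case (ii), we take $M$, and hence $B^k$, to be a subdifferential.

To prove the second part of (3.3), suppose that $\langle y-w\mid Ry\rangle\ge\eta^2$. The point $y+t(w-y)$ is a convex combination of points $z\in Z$ of the form $z=y+t(w'-y)$, where $\|w'-w\|\le\eta/4$. Each such $z$ lies in $\mathbb B(0;k+1)$ and satisfies $\|z-y\|\le t(2k+1)$. Hence
$$\langle y-z\mid Rz\rangle\ge t\Big(\langle y-w\mid Ry\rangle-2k\|Rz-Ry\|-\frac{\eta^2}{4}\Big)\ge\rho.$$
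By (3.2), $\langle y-z\mid u\rangle\ge\mu(\rho-\delta k(2k+1))>0$. Taking the convex combination gives $\langle y-w\mid u\rangle>0$, which proves (3.3).

Now set $B_\varepsilon=B^k$ for $1/(k+1)\le\varepsilon<1/k$. This scheme has property (i) of Lemma 2.3 by construction, and property (ii) by the first part of (3.3).

Let $(y_n)$ be adapted to a compact set $K\in\mathcal C$, and let $k_n\to+\infty$ be the integers corresponding to $(\varepsilon_n)$. Set $x_n=y_n-R_{1/k_n}y_n$. For large $n$, (2.2), (3.3), and Lemma 3.1(i) yield
$$x_n=\sigma\big(\operatorname{conv}(K\cup\{x_n\})\big).$$
Moreover, $\|x_n-y_n\|\le1/k_n$ and $\operatorname{dist}(y_n,K)\to0$. By (3.1), $y_n\to\sigma(K)$. Lemma 2.5 therefore shows that $x_\varepsilon\to\sigma(A^{-1}0)$ for every maximal monotone $A$ with a zero. Finally, $A+B_\varepsilon$ is maximal monotone and strongly monotone, so (1.2) is uniquely solvable for every $\varepsilon$. □

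**Remark 3.4** Condition (S1) is a local form of Nash's independence of irrelevant alternatives [13]. Lemma 3.2 adapts known constructions for finite data. The supremum over paths is Rockafellar's device [15], the acyclic case follows Afriat [1], and the rescaling of finite demand data into monotone data appears in John [11]. Utilities are obtained as limits of finite constructions in [10], and the existence of generalized convex potentials for a given field is studied in [7, 9]. Those works represent given data or a given field. In Theorem 3.3, no field is given, and a single scheme must reproduce the rule for all maximal monotone problems at once.

The scheme we construct is piecewise constant in $\varepsilon$. Its construction relies on compactness, and we make no claim of sufficiency in infinite dimension.

## 4 Variational inequalities and minimization problems

We now compare attainable rules with those of the form (1.1). Let $F\colon\mathcal H\to\mathcal H$ be continuous. The inclusion $0\in N_Cx+Fx$ has at most one solution for every $C\in\mathcal C$ if and only if
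$$\big[\,x\neq x'\ \text{ and }\ \langle x'-x\mid Fx\rangle\ge0\,\big]\quad\Rightarrow\quad\langle x'-x\mid Fx'\rangle>0. \tag{4.1}$$
Indeed, two solutions violate (4.1), and a pair violating (4.1) gives two solutions on $[x,x']$.

**Corollary 4.1** *Let $\mathcal H$ be finite-dimensional and let $F\colon\mathcal H\to\mathcal H$ be continuous. Suppose that $0\in N_Cx+Fx$ has exactly one solution $\sigma_F(C)$ for every $C\in\mathcal C$. Then $\sigma_F$ is attainable if and only if $F$ satisfies the cycle inequality.*

*Proof.* Condition (S1) is immediate. In the setting of (S2), each cluster point of $(\sigma_F(C_n))$ solves the inclusion on $C$, so (S2) holds. By Theorem 3.3, it remains to compare (S3) with the cycle inequality for $F$. Let $o$ be the unique zero of $F$.

If $c\neq o$ and $\eta<\|c-o\|$, then $R_\eta c/\eta=Fx/\|Fx\|$, where $x=c-R_\eta c$. Thus $R_\eta c/\eta\to Fc/\|Fc\|$ as $\eta\to0$. Every cycle of $F$ is therefore a cycle of $R_\eta$ for small $\eta$, and (S3) yields (2.1) in the limit.

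Conversely, let $(c_i)$ be a cycle of $R_\eta$. Set $r_i=R_\eta c_i$ and $x_i=c_i-r_i$. Since $\operatorname{Id}-o$ has no cycle, some $x_i$ differs from $o$. For such an index, $\|r_i\|=\eta$, $Fx_i$ is a strictly positive multiple of $r_i$, and
$$\langle x_{i+1}-x_i\mid r_i\rangle\ge\langle c_{i+1}-c_i\mid r_i\rangle>0.$$
By (4.1), $x_{i+1}\neq o$ and
$$0<\langle x_{i+1}-x_i\mid r_{i+1}\rangle\le\langle c_{i+1}-c_i\mid r_{i+1}\rangle.$$
By induction, these inequalities hold for all $i$. Hence $(x_i)$ is a cycle of $F$, and (2.1) for this cycle implies (2.1) for $R_\eta$ and $(c_i)$. □

In the next two examples, $\mathcal H=\mathbb R^2$ and $L$ is the rotation by $\pi/2$.

**Example 4.2** Set $\beta(x)=\sqrt{\max\{0,1-\|x\|^2\}}$ and $Fx=x+\beta(x)Lx$. Then $\sigma_F$ is well defined and attainable. However, there is no monotone operator $B$ for which $\sigma_F(C)$ is the unique solution of (1.1) for every $C\in\mathcal C$.

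*Proof.* Since $F-\operatorname{Id}$ is continuous and bounded, Brouwer's theorem gives a solution on each $C$. On the open unit disc $U$, the map $F/\beta=L-\nabla\beta$ is strictly monotone. This proves (4.1) when $x,x'\in U$.

If $x\notin U$, the premise of (4.1) forces $\|x'\|>\|x\|$. Thus, in all remaining cases, $x'\notin U$ and $\|x'\|>\|x\|$, so that $\langle x'-x\mid Fx'\rangle>0$. The same observation shows that all cycles lie in $U$, where $F$ is a strictly positive multiple of a monotone map. By Corollary 4.1, $\sigma_F$ is attainable.

Suppose that $B$ exists. Singletons show that $\operatorname{dom}B=\mathcal H$, so $B$ is locally bounded. For $x\neq0$, the half-plane $C=\{y\mid\langle y-x\mid Fx\rangle\ge0\}$ provides $\lambda(x)\ge0$ with $\lambda(x)Fx\in Bx$. In fact $\lambda(x)>0$, because $0$ is the only zero of $B$. Set
$$s_k=2^{-k},\qquad c_k=\sqrt{1-s_k^2}\,\big(\cos(s_k/2),-\sin(s_k/2)\big),\qquad d_k=c_{k+1}-c_k.$$
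Then $\beta(c_k)=s_k$, $\|c_{k+1}\|^2-\|c_k\|^2=3s_k^2/4$, $\|d_k\|^2\sim s_k^2/16$, and $\langle d_k\mid Lc_k\rangle=\langle d_k\mid Lc_{k+1}\rangle\sim s_k/4$. Consequently,
$$\langle d_k\mid Fc_k\rangle\sim\tfrac{19}{32}s_k^2\qquad\text{and}\qquad\langle d_k\mid Fc_{k+1}\rangle\sim\tfrac{17}{32}s_k^2.$$
The monotonicity of $B$ gives $\varliminf\lambda(c_{k+1})/\lambda(c_k)\ge19/17$. Hence $\|\lambda(c_k)Fc_k\|\to+\infty$ while $c_k\to(1,0)$, which contradicts local boundedness. □

**Example 4.3** For $x\neq0$ with polar angle $\theta$, set
$$Fx=Lx+h(\theta)x,\quad\text{where}\quad h(\theta)=\tfrac1{100}+\tfrac14\cos^2(2\theta),$$
and set $F0=0$. Then $\sigma_F$ is well defined and satisfies (S1) and (S2), but it is not attainable.

*Proof.* The map $F$ is continuous, and $\langle x-c\mid Fx\rangle\ge\|x\|^2/100-2\|c\|\,\|x\|$. This coercivity gives a solution on each $C\in\mathcal C$.

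On lines through $0$, (4.1) follows from $h>0$. On any other line, it suffices to show that $t\mapsto\langle d\mid F(x+td)\rangle$ has a strictly positive derivative at each of its zeros. If $\langle d\mid Fx\rangle=0$, we may take $d=x-h(\theta)Lx$. The derivative at $t=0$ is then
$$h(\theta)\big(1+h(\theta)^2-h'(\theta)\big)\|x\|^2,$$
which is strictly positive because $|h'|\le1/2$. Thus $\sigma_F$ is well defined, and (S1) and (S2) hold as in Corollary 4.1.

Take $c_1=(1,0)$, $c_2=(2,2)$, and $c_{i+2}=Lc_i$, so that $c_9=c_1$. The pair
$$\big(\langle c_{i+1}-c_i\mid Fc_i\rangle,\ \langle c_{i+1}-c_i\mid Fc_{i+1}\rangle\big)$$
equals $(2.26,\,2.06)$ for odd $i$ and $(1.94,\,1.74)$ for even $i$. This cycle violates (2.1). □

Our last result shows that convex penalties can select according to a criterion that is neither convex nor continuous.

**Corollary 4.4** *Let $\mathcal H$ be finite-dimensional. Let $\varphi\colon\mathcal H\to\mathbb R$ be lower semicontinuous and quasiconvex, with exactly one minimizer $\sigma(C)$ on each $C\in\mathcal C$. Then there exist strongly convex functions $g_\varepsilon\colon\mathcal H\to\mathbb R$ such that, for every maximal monotone $A$ with a zero, the solution of $0\in Ax_\varepsilon+\partial g_\varepsilon(x_\varepsilon)$ converges to the minimizer of $\varphi$ over $A^{-1}0$.*

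*Proof.* In the setting of (S1), take $q\in D\smallsetminus\{x\}$ and $q'\in C\cap\left]x,q\right]$. Then $\varphi(x)<\varphi(q')\le\max\{\varphi(x),\varphi(q)\}$, so $\varphi(x)<\varphi(q)$. Thus (S1) holds. Condition (S2) follows from $\varphi(\sigma(C_n))\le\varphi(\sigma(C))$ and lower semicontinuity.

Suppose that $(c_i)$ is a cycle of $R_\eta$, and set $x_i=c_i-R_\eta c_i$. Then $\langle x_{i+1}-c_i\mid R_\eta c_i\rangle>-\eta^2$, and Lemma 3.1(i) gives $x_i=\sigma[x_i,x_{i+1}]$. Hence $\varphi(x_i)\le\varphi(x_{i+1})$, with equality only if $x_i=x_{i+1}$. All the $x_i$ therefore coincide, and $(c_i)$ is a cycle of $\operatorname{Id}-x_1$, which is impossible. The result follows from Theorems 3.3(ii) and 2.6(iii). □
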